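# A Nonlinear Resistance Bound for Estimating Homogeneous Causal Treatment Effects With Many Treatment Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When treatment effects are homogeneous, two treatments that are never offered to the same subjects can be compared through a network of other treatments. Least-squares theory gives the variance of this comparison as an electrical resistance. We find the quantity that replaces it when confounding must be removed nonparametrically. We consider a stratified study with $d$ continuous confounders, propensity scores and outcome regressions of Hölder smoothness $\alpha$ and $\beta$ (with $\alpha>0$ if $\beta>1$), and propensity scores that lie within a constant factor of known shares. The shares may be small or zero. For non-integer $\beta$, or boundedly many treatments per stratum, we prove a minimax lower bound for every contrast. The bound is a nonlinear resistance with exponent $p=2+d/(\alpha+\beta)$. Under conditions on the covariate density, the cell sizes and the number of cells, it is attained up to a constant that does not depend on the network. Under the same conditions, the critical dimension of a lattice of treatments moves from $2$ to $p$ when $\alpha+\beta\le d/2$. On sufficiently long chains, the two-score least-squares estimator misses the bound by a polynomial factor for some pair of treatments, however its scores are fitted within strata.

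**KEYWORDS**

causal inference; effective resistance; minimax lower bound; multiple treatments; partially linear model; positivity

## 1. Introduction

Observational studies often compare many treatments, of which each hospital, region or period uses only some. Positivity then fails. If effects are homogeneous, a contrast is still identified whenever a path of within-stratum comparisons connects its treatments. Each comparison on the path carries sampling noise and some residual confounding, and these two errors accumulate in different ways.

Zhang et al. (2023) estimate a homogeneous effect by regressing outcome residuals on treatment residuals, following Robinson (1988). For a binary treatment they prove asymptotic normality under empirical process conditions and rates of about $n^{-1/4}$ for the mean and propensity scores. They stress that the method never divides by a propensity score, and their last section extends it to $K$ treatment levels. Together these features suggest using it on a network of treatments. For a fixed network, its asymptotic variance has the order of an effective resistance, as in block designs, network meta-analysis and fixed-effect regression (Tjur, 1991; Rücker, 2012; Jochmans and Weidner, 2019). We ask when any estimator can attain this accuracy, and what is attainable otherwise.

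For two treatments much is known. Donald and Newey (1994) obtained root-$n$ inference under a condition on a product of approximation errors. Robins et al. (2008, 2009) found the slower rates that hold for related functionals under low smoothness, and Kennedy et al. (2024) treated conditional effects. Zeng et al. (2024) found the minimax rate for a homogeneous effect with discrete covariates. For many treatments, Kramer et al. (2026) give minimax bounds under sparsity and nearly uniform treatment probabilities. McClean et al. (2024) handle positivity violations by changing the estimand. To our knowledge, the dependence of the nonparametric minimax risk on the pattern of overlap has not been determined.

In this paper we determine it for stratified Hölder models, under the conditions of Theorem 3.1. The answer is obtained by replacing the quadratic energy of the electrical network with an energy that has exponent $p=2+d/(\alpha+\beta)$ at small voltages. The constants do not depend on the number of treatments, the number of strata or the treatment shares. We then evaluate the bound on lattices and chains. On chains we find the exact order of the loss caused by adding up stratum-wise estimates, which is what least squares does there.

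Several tools are borrowed. Obtaining weights from a modulus of continuity follows Donoho (1994). Kernel statistics on close pairs, and priors that correlate the two nuisance functions, come from Robins et al. (2008, 2009). Bumps whose squares sum to one, combined with a count of clusters of design points, are used by Aronow and Lopatto (2026). Nonlinear resistances and their critical dimensions are known in potential theory and graph learning (Maeda, 1977; Alamgir and von Luxburg, 2011). Here the exponent is forced by the statistical problem.

Section 2 gives the model and the estimator, and Section 3 states the main theorem. Sections 4 and 5 treat lattices and chains. Section 6 lists limitations. Proofs are in the appendix.

## 2. Method

### 2.1. Notation and Causal Assumptions

There are $K\ge2$ treatments and finitely many strata. Stratum $e$ has a set $S_e$ of available treatments. It supplies $n_e$ independent copies of $O=(A,Y,X)$, with $A\in S_e$ and $X\in[0,1]^d$. Different strata are independent.

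A *cell* is a pair $(e,a)$ with $a\in S_e$. Each cell has a known share $r_{ea}>0$, with $\sum_{a\in S_e}r_{ea}=1$. We put $n_{ea}=n_er_{ea}$ and assume $n_{ea}\ge1$. The *network* is the bipartite graph on strata and treatments whose edges are the cells. We assume it is connected.

For $\gamma>0$, let $\|\cdot\|_\gamma$ be the Hölder norm. It controls the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constant, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones. Let $\|\cdot\|_0$ be the supremum norm. Fix $L\ge2$, $\beta>0$ and $\alpha\ge0$, with $\alpha>0$ if $\beta>1$. The model consists of all laws satisfying the following conditions.

**M1.** In stratum $e$, the regressions $\mu_{ea}(x)=E(Y\mid A=a,X=x)$ satisfy $\|\mu_{ea}\|_\beta\le L$, and $\operatorname{var}(Y\mid A,X)\le L$. There is one vector $\tau\in\mathbb R^K$ such that $\mu_{ea}-\mu_{eb}\equiv\tau_a-\tau_b$ for all $e$ and all $a,b\in S_e$.

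**M2.** The propensity scores are $\pi_{ea}(x)=r_{ea}u_{ea}(x)$, where $u_{ea}\ge1/L$ and $\|u_{ea}\|_\alpha\le L$.

**M3.** The density $f_e$ of $X$ lies between $1/L$ and $L$. If $\max(\alpha,\beta)>1$, then also $\|f_e\|_{\max(\alpha,\beta)}\le L$.

Under consistency and mean ignorability within strata, $\tau_a-\tau_b$ is the homogeneous causal effect of $a$ relative to $b$. The functions $\mu_{ea}$, $u_{ea}$ and $f_e$ are unknown. One continuous covariate with two strata and two treatments is the layout of the numerical work of Zhang et al. (2023).

A *contrast* is a nonzero $z\in\mathbb R^K$ with $\sum_az_a=0$. Its minimax error is

$$\mathfrak r(z)=\inf_{\hat T}\sup_P\{E_P(\hat T-z^\top\tau)^2\}^{1/2},$$

where the supremum is over the model. A subscript $ab$, as in $\mathfrak r_{ab}$, refers to the contrast $\tau_a-\tau_b$. Throughout,

$$s=(\alpha+\beta)/d,\qquad p=2+1/s .$$

Constants $c,C$, and those implied by $\asymp$ and $\lesssim$, depend only on $d,\alpha,\beta,L$ and, where they occur, on the constants $K_0,L_0,D$ introduced below.

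### 2.2. Motivation

Given fitted mean and propensity scores, the estimator of Zhang et al. (2023) minimizes

$$\sum_e\sum_{i\text{ in }e}\Big[Y_i-\hat m_e(X_i)-\sum_{a\in S_e}\{1(A_i=a)-\hat\pi_{ea}(X_i)\}\tau_a\Big]^2. \tag{1}$$

With the true scores and unit error variance, its asymptotic variance for $z^\top\tau$ on a fixed network is within a factor $L$ of

$$R(z)=\sup\Big\{(z^\top v)^2:\ \sum_{(e,a)}n_{ea}(v_a-h_e)^2\le1\Big\}.$$

The supremum is over potentials $v$ on treatments and $h$ on strata. Thus $R_{ab}$ is the effective resistance between $a$ and $b$ when cell $(e,a)$ has conductance $n_{ea}$.

Heuristically, however, an effect of size $t$ can be concealed by confounding that oscillates on cubes of volume $t^{1/s}$. It is then revealed only by subjects who have a neighbour in their cube. In stratum $e$ the fraction of such subjects is about $\min(1,n_et^{1/s})$, so the conductance of a cell depends on the voltage across it. We therefore define

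$$\phi_e(t)=\min\{n_et^2,\ n_e^2t^p\},\qquad \mathcal E(v,h)=\sum_{(e,a)}r_{ea}\phi_e(|v_a-h_e|),$$

$$\omega(z)=\sup\{z^\top v:\ \mathcal E(v,h)\le1\}. \tag{2}$$

Always $\omega(z)\ge R(z)^{1/2}$.

### 2.3. Two-Stage Estimation

**Stage 1: weights and resolutions.** Let $\Phi_e(t)=\int_0^t\phi_e(x)x^{-1}dx$. This function is convex and continuously differentiable, and $\phi_e/p\le\Phi_e\le\phi_e/2$. Maximize $z^\top v$ subject to

$$\sum_{(e,a)}r_{ea}\Phi_e(|v_a-h_e|)\le1/p.$$

By connectedness a maximizer $(v,h)$ exists, and the constraint is active there. Put $t_{ea}=|v_a-h_e|$. The Lagrange conditions give $\lambda>0$ such that the currents $I_{ea}=\lambda r_{ea}\Phi_e'(t_{ea})\operatorname{sign}(v_a-h_e)$ satisfy

$$\sum_{a\in S_e}I_{ea}=0,\qquad \sum_{e:\,a\in S_e}I_{ea}=z_a. \tag{3}$$

Define $\bar t_e\ge0$ by $\Phi_e'(\bar t_e)=\sum_ar_{ea}\Phi_e'(t_{ea})$, and set

$$t^*_{ea}=\max(t_{ea},\bar t_e),\qquad \nu_{ea}=n_{ea}\min\{1,n_e(t^*_{ea})^{1/s}\},\qquad k_{ea}=\frac{n_en_{ea}}{\max(\nu_{ea},1)}.$$

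Then $n_e\le k_{ea}\le n_en_{ea}$.

**Stage 2: estimation within strata.** Fix a stratum, drop its index, and write $N=n_e$. Let $\Pi_J$ be the $L_2[0,1]^d$ projection onto piecewise polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil-1$ on the $J^d$ regular cubes. Let $\Pi_J(x,x')$ be its kernel. The constants $C_1,\epsilon,\eta,N_0$ below are fixed in the proof of Lemma A.1.

If $N<N_0$, put $\hat\theta=0$. Otherwise take $T=\lceil C_1\log N\rceil$ disjoint blocks of observations, block $j$ having size $N_j=\lfloor N/(2j^2)\rfloor$. With $J_{ja}=\lfloor(\epsilon k_a/j^4)^{1/d}\rfloor$, define from block $j$

$$\hat\psi_{ja}(\vartheta)=\frac{1}{r_aN_j(N_j-1)}\sum_{i\ne i'}1(A_i=a)\,\Pi_{J_{ja}}(X_i,X_{i'})\{(Y_i-\vartheta_{A_i})-(Y_{i'}-\vartheta_{A_{i'}})\}.$$

Start from $\vartheta^{(T)}=0$, iterate $\vartheta^{(j-1)}=\vartheta^{(j)}+\eta\hat\psi_j(\vartheta^{(j)})$, and put $\hat\theta=\vartheta^{(0)}$. Restoring the stratum index, our estimator of $z^\top\tau$ is

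$$\hat T_z=\sum_{(e,a)}I_{ea}\hat\theta_{ea}.$$

**Remark 1:** The resolution $k_{ea}$ plays the role of the number of spline knots. It depends on the contrast and on the position of the cell in the network. Cells that carry little current are heavily undersmoothed, since their noise averages out while their biases add.

## 3. Minimax Properties

The upper bound uses two conditions on the network, for a fixed constant $L_0$.

**N1.** $n_{ea}\ge L_0^{-1}\log^3n_e$ for every cell.

**N2.** $\sum_{(e,a)}(n_en_{ea})^{-2s}\le L_0$.

When all strata and cells have size of order $N$, N2 allows of order $N^{4s}$ cells. For one covariate and Lipschitz functions this is $N^8$.

**Theorem 3.1.** *Consider the model M1–M3 and any contrast $z$.*

*(i) If $\beta$ is not an integer, or if $|S_e|\le K_0$ for all $e$, then $\mathfrak r(z)\ge c\,\omega(z)$.*

*(ii) Under N1 and N2, $\sup_P\{E_P(\hat T_z-z^\top\tau)^2\}^{1/2}\le C\,\omega(z)$.*

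*Hence $\mathfrak r(z)\asymp\omega(z)$ when both sets of conditions hold.*

Under these conditions, the accuracy predicted by least-squares theory is attainable if and only if $\omega(z)\lesssim R(z)^{1/2}$.

The estimates $\hat T_z$ for different contrasts need not be differences of one vector. For pairwise contrasts, requiring this costs at most a logarithm.

**Corollary 3.2.** *Under M1–M3, N1 and N2, there is one estimator $\hat\tau\in\mathbb R^K$ such that, for all $a\ne b$,*

$$\sup_P[E_P\{(\hat\tau_a-\hat\tau_b)-(\tau_a-\tau_b)\}^2]^{1/2}\le C\,\omega_{ab}\log K.$$

**Remark 2:** For a single stratum of size $N$, with $n_*=\min(n_a,n_b)$, formula (2) gives

$$\omega_{ab}\asymp n_*^{-1/2}+(n_*N)^{-1/p}.$$

Under the conditions of Theorem 3.1, the rate $n_*^{-1/2}$ is therefore attainable exactly when $n_*\lesssim N^{2s}$. For two balanced arms we recover the familiar order $N^{-1/2}+N^{-2s/(1+2s)}$ of Robins et al. (2008, 2009), which we do not claim as new.

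## 4. Lattice Study

Let the treatments be the points of $\{1,\dots,M\}^D$, with $M\ge2$. Each pair of nearest neighbours is compared in one stratum of size $N\ge2$, with equal shares. For $q>1$ put

$$\Gamma_q(M)=\Big\{\sum_{j=1}^{M-1}j^{-(D-1)/(q-1)}\Big\}^{1-1/q}\asymp\begin{cases}M^{1-D/q},&D<q,\\(\log M)^{1-1/q},&D=q,\\1,&D>q.\end{cases}$$

**Corollary 4.1.** *For opposite corners $a$ and $b$,*

$$\omega_{ab}\asymp N^{-1/2}\,\Gamma_2(M)+N^{-2/p}\,\Gamma_p(M).$$

*Under M1–M3 this order is a lower bound for $\mathfrak r_{ab}$. It is the exact order if $M^D\le N^{4s}$.*

The first term is the resistance prediction. It says that for $D\ge3$, distant treatments can be compared at the same rate as in one head-to-head study. If $s\le1/2$, the second term dominates. As $M\to\infty$ with $M^D\le N^{4s}$, the conclusion then holds if and only if

$$D>2+\frac d{\alpha+\beta}.$$

For example, take four confounders and Lipschitz functions, so that $s=1/2$ and $p=4$. Each stratum permits root-$N$ estimation. On a three-dimensional lattice with $M\le N^{2/3}$, the resistance predicts error $N^{-1/2}$ between opposite corners. The minimax error has order $N^{-1/2}M^{1/4}$.

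## 5. A Case Study: Chains of Treatments

Take $D=1$, so that stratum $e$ compares treatments $e$ and $e+1$, for $1\le e<K$. Potentials may be taken constant outside the interval between two given treatments. Corollary 4.1 therefore gives

$$\omega_{ab}\asymp\omega_{(j)}:=(j/N)^{1/2}+j(jN^2)^{-1/p},\qquad j=|a-b|. \tag{4}$$

The ratio of the second term to the first is $(jN^{1-2s})^{1/(2+4s)}$. Thus the end-to-end rate $(K/N)^{1/2}$ is attainable if and only if $K\lesssim N^{2s-1}$. For one covariate and Lipschitz functions, the threshold is $K\asymp N^3$.

Call $\hat\tau$ *separable* if each $\hat\tau_{e+1}-\hat\tau_e$ uses only the data of stratum $e$. If the fitted propensities sum to one, the $e$th term of (1) involves $\tau$ only through $\tau_{e+1}-\tau_e$. So least squares is separable whenever its scores are fitted within strata, with any ties also resolved within strata. This covers splines with any knots and link, machine learning, and cross-fitting.

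**Theorem 5.1.** *On a chain with $2\le K\le N^{4s}$, under M1–M3,*

$$\inf_{\hat\tau\ \mathrm{separable}}\ \max_{a\ne b}\ \frac{\sup_P[E_P\{(\hat\tau_a-\hat\tau_b)-(\tau_a-\tau_b)\}^2]^{1/2}}{\mathfrak r_{ab}}\asymp\Lambda_*:=\max\Big\{1,\frac K{N^{(2s-1)_+}}\Big\}^{s/(1+2s)^2}.$$

Without separability, the same ratio is at most $C\log K$, by Corollary 3.2. On long chains, therefore, no better method of fitting the scores within strata can repair (1).

Chains also show that N2 cannot be deleted from Theorem 3.1, and that its exponent is sharp when $\alpha=0$.

**Proposition 5.2.** *Let $\alpha=0$ and $0<\beta\le1$. On a chain with $K\ge N^{4s}$, under M1–M3,*

$$\mathfrak r_{1K}\ge c\,(K/N^{4s})^{s/\{(1+2s)(2+2s)\}}\,\omega_{1K}.$$

## 6. Final Remarks

Homogeneity removes the need for every treatment to be available to every subject. Formula (2) measures the cost of the resulting indirect comparisons. That cost can exceed the resistance prediction even when every stratum on its own permits root-$N$ estimation.

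The results have limits. The estimator uses the smoothness indices and the bounds in the model, and we have not studied adaptation or numerical performance. For integer $\beta$ with unboundedly many treatments per stratum, we have not proved a matching lower bound. We have not found the minimax error when N1 or N2 fails. Finally, the lower bounds let the error distribution depend on the covariates. They do not address the submodel with independent errors that Zhang et al. (2023) use in their appendix.

## Appendix

### Proof of Theorem 3.1

We use two lemmas, proved below. Both concern one stratum, whose index is dropped and whose size is $N$. Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This quantity is jointly convex and subadditive over products, and $H$ bounds the total variation distance.

**Lemma A.1.** *Suppose N1 holds and $N\le k_a\le Nn_a$ for all $a\in S$. For $I\in\mathbb R^S$ with zero sum, put $\tilde I_a=|I_a|+r_a\|I\|_1$, where $\|I\|_1=\sum_a|I_a|$. The estimator of Stage 2 satisfies*

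$$\Big|E(I^\top\hat\theta)-\sum_aI_a\tau_a\Big|\le C\sum_a\tilde I_ak_a^{-s},\qquad \operatorname{var}(I^\top\hat\theta)\le C\sum_a\frac{\tilde I_a^2k_a}{Nn_a}.$$

**Lemma A.2.** *Suppose $\beta$ is not an integer or $|S|\le K_0$. For every $\theta\in[-1/4,1/4]^S$ there are two priors on stratum laws satisfying M1–M3, with effect vectors $\theta$ and $-\theta$, whose mixture laws $Q_+$ and $Q_-$ for the $N$ observations satisfy*

$$H^2(Q_+,Q_-)\le C\sum_ar_a\phi(|\theta_a|).$$

*Part (i).* Let $\mathcal E(v,h)\le1$ and $z^\top v>0$. Since $n_{ea}\ge1$, every cell has $|v_a-h_e|\le1$. For $c_1\le1/4$, apply Lemma A.2 independently in each stratum with $\theta_a=c_1(v_a-h_e)$. The two product priors are supported on the model, with $\tau=c_1v$ and $\tau=-c_1v$.

Because $\phi_e(c_1t)\le c_1^2\phi_e(t)$, the two mixtures have $H^2\le Cc_1^2$, which is at most $1/4$ for small $c_1$. Any test between them has error probabilities summing to at least $1/2$. Under one of them, therefore, any estimator errs by at least $c_1z^\top v$ with probability at least $1/4$. Taking the supremum over $(v,h)$ proves (i).

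*Part (ii).* The maximizer in Stage 1 has $2/p\le\mathcal E(v,h)\le1$. By (3),

$$z^\top v=\sum_{(e,a)}I_{ea}(v_a-h_e)=\lambda\mathcal E(v,h),$$

so $\lambda\le p\,\omega(z)/2$.

If $t_{ea}\le\bar t_e/2$, then $\Phi_e'(t_{ea})\le\Phi_e'(\bar t_e)/2$. Splitting the sum according to this condition gives

$$\phi_e(\bar t_e)=\bar t_e\sum_ar_{ea}\Phi_e'(t_{ea})\le\tfrac12\phi_e(\bar t_e)+2\sum_ar_{ea}\phi_e(t_{ea}).$$

Hence $\phi_e(\bar t_e)\le4\sum_ar_{ea}\phi_e(t_{ea})$, and

$$\sum_{(e,a)}\nu_{ea}(t_{ea}^*)^2=\sum_{(e,a)}r_{ea}\phi_e(t^*_{ea})\le5. \tag{5}$$

The definition of $\bar t_e$ also gives $\tilde I_{ea}\le2\lambda r_{ea}\Phi_e'(t^*_{ea})=2\lambda\nu_{ea}t^*_{ea}$. By independence of the strata, Lemma A.1 and (5),

$$\operatorname{var}(\hat T_z)\le C\lambda^2\sum_{(e,a)}\frac{\nu_{ea}^2(t^*_{ea})^2}{\max(\nu_{ea},1)}\le C\lambda^2 .$$

By (3) and Lemma A.1, the absolute bias is at most $C\lambda\sum\nu_{ea}t^*_{ea}k_{ea}^{-s}$. If $\nu_{ea}\ge1$, then $k_{ea}^{-s}\le t^*_{ea}$, so these cells contribute at most $C\lambda$ by (5). If $\nu_{ea}<1$, then $t^*_{ea}<(n_en_{ea})^{-s}=k_{ea}^{-s}$, so these cells contribute at most $C\lambda$ by N2. □

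### Proof of Lemma A.1

Fix $a_0\in S$ and put $\mu=\mu_{a_0}$, $\theta_a=\tau_a-\tau_{a_0}$ and $g_a=fu_a$. Then $|\theta_a|\le2L$ and $\sum_ar_ag_a=f$. For $N<N_0$ the claim is immediate, since $k_a\le N_0^2$.

We use two standard facts. The kernel $\Pi_J(x,x')$ is bounded by $CJ^d$ and vanishes unless $x$ and $x'$ lie in the same cube. Also $\|g-\Pi_Jg\|_{L_2}\le CJ^{-\gamma}\|g\|_\gamma$ for $0\le\gamma\le\max(\alpha,\beta)$.

*Step 1: the mean of one update.* Suppress the block index. Taking expectations gives

$$E\hat\psi_a(\vartheta)=-\sum_br_bw_{ab}\{(\vartheta_a-\theta_a)-(\vartheta_b-\theta_b)\}+B_a,$$

where

$$w_{ab}=\langle g_a,\Pi_{J_a}g_b\rangle,\qquad B_a=\iint\Pi_{J_a}(x,x')g_a(x)f(x')\{\mu(x)-\mu(x')\}\,dx\,dx'.$$

We claim that, once $J_a$ exceeds a constant,

$$L^{-4}/2\le w_{ab}\le L^4,\qquad |B_a|\le CJ_a^{-\alpha-\beta}. \tag{6}$$

If $\max(\alpha,\beta)\le1$, the projection is a cube average, which gives the bounds on $w_{ab}$. Symmetrizing the integral gives

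$$B_a=\tfrac12\iint\Pi_{J_a}(x,x')f(x)f(x')\{u_a(x)-u_a(x')\}\{\mu(x)-\mu(x')\}\,dx\,dx',$$

and the bound on $B_a$ follows.

Otherwise $\alpha>0$, and $w_{ab}=\langle g_a,g_b\rangle+O(J_a^{-\alpha})$ gives the lower bound on $w_{ab}$. The upper bound follows from Cauchy–Schwarz. With $\Pi^\perp=\mathrm{id}-\Pi_{J_a}$,

$$B_a=\langle\Pi^\perp g_a,\Pi^\perp(f\mu)\rangle-\langle\Pi^\perp(g_a\mu),\Pi^\perp f\rangle .$$

The four functions have smoothness $\alpha$, $\beta$, $\min(\alpha,\beta)$ and $\max(\alpha,\beta)$, respectively. This proves (6).

*Step 2: the variance of one update.* Let $\vartheta$ be random and independent of block $j$, and put $\Delta=\max_{a,b}E(\vartheta_a-\vartheta_b)^2$. Given $\vartheta$, the sum $I^\top\hat\psi_j(\vartheta)$ is a U-statistic with kernel

$$G(O,O')=(I_A/r_A)\,\Pi_{J_{jA}}(X,X')\,(Y-\vartheta_A-Y'+\vartheta_{A'}).$$

Given the treatments and covariates, the last factor has second moment at most $C(1+\Delta)$. Thus $EG^2\le C(1+\Delta)\sum_aI_a^2J_{ja}^d/r_a$.

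The conditional mean of $|\Pi_{J_{jA}}(X,X')|$ given either observation is at most $C$. Cauchy–Schwarz with this weight bounds the second moments of $E(G\mid O,\vartheta)$ and $E(G\mid O',\vartheta)$ by $C(1+\Delta)\sum_aI_a^2/r_a$. Hoeffding's variance formula gives

$$E\operatorname{var}\{I^\top\hat\psi_j(\vartheta)\mid\vartheta\}\le C(1+\Delta)\sum_a\frac{I_a^2}{r_a}\Big(\frac1{N_j}+\frac{J_{ja}^d}{N_j^2}\Big)\le C(1+\Delta)\sum_a\frac{I_a^2}{n_a}\Big(j^2+\frac{\epsilon k_a}N\Big). \tag{7}$$

*Step 3: the recursion.* Put $\eta=L^{-4}/2$ and $\rho=1-\eta^2$. Choose $C_1$ so that $\rho^T\le N^{-2s}$. For any fixed $\epsilon$ and large $N_0$, every block has $N_j\ge N/(4j^2)\ge2$, and every $J_{ja}$ is large enough for (6). By Step 1,

$$\vartheta^{(j-1)}-\theta=P_j(\vartheta^{(j)}-\theta)+\eta B_j+\eta\zeta_j .$$

The $\zeta_j$ are martingale differences in the order of the iteration. The matrix $P_j$ is nonrandom, has row sums one, and satisfies

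$$(1-\rho)r_b\le(P_j)_{ab}\le\rho\,1(a=b)+r_b .$$

For zero-sum $I$, the vector $P_j^\top I$ therefore has zero sum, and

$$\|P_j^\top I\|_1\le\rho\|I\|_1,\qquad |(P_j^\top I)_b|\le\rho|I_b|+r_b\|I\|_1.$$

After $l$ such multiplications, the $b$th coordinate is at most $2(l+1)\rho^l\tilde I_b$ in absolute value.

Let $\Delta_j=\max_{a,b}E(\vartheta^{(j)}_a-\vartheta^{(j)}_b)^2$. Unrolling the recursion and using (6) and (7) gives, for $0\le i<T$,

$$|EI^\top(\vartheta^{(i)}-\theta)|\le C\rho^{T-i}\|I\|_1+C\sum_{j=i+1}^T(j-i)\rho^{j-i}\sum_a\tilde I_aJ_{ja}^{-\alpha-\beta}, \tag{8}$$

$$\operatorname{var}(I^\top\vartheta^{(i)})\le C\sum_{j=i+1}^T(j-i)^2\rho^{2(j-i)}(1+\Delta_j)\sum_a\frac{\tilde I_a^2}{n_a}\Big(j^2+\frac{\epsilon k_a}N\Big). \tag{9}$$

These constants do not depend on $\epsilon$.

Apply (8) and (9) to pairwise contrasts, for which $\sum_a\tilde I_a=4$. By N1, $T^2/n_a\le\epsilon$ for large $N_0$. Also $k_a\le Nn_a$. Hence

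$$\Delta_i\le C_2+C_3\epsilon\Big(1+\max_{j>i}\Delta_j\Big).$$

Fix $\epsilon=1/(2C_3)$, and then fix $N_0$. Since $\Delta_T=0$, induction gives $\Delta_i\le2C_2+1$ for all $i$.

Finally take $i=0$ in (8) and (9). Use $\rho^T\le k_a^{-s}$, $J_{ja}^{-\alpha-\beta}\le Cj^{4s}k_a^{-s}$ and $k_a\ge N$. The remaining series in $j$ converge, which proves the lemma. □

### Proof of Lemma A.2

Effects of different sizes must be concealed at different spatial scales by a common outcome regression. The priors therefore use several scales at once.

*Step 1: the priors.* Fix a smooth function $W$ supported in $(-1,1)^d$ with $\sum_{\mathbf l\in\mathbb Z^d}W(x-\mathbf l)^2=1$. With independent uniform signs $\sigma_{j\mathbf l}$, put

$$U_j(x)=\sum_{\mathbf l}\sigma_{j\mathbf l}W(2^jx-\mathbf l).$$

Then $EU_j(x)=0$ and $EU_j(x)^2=1$. Derivatives of $U_j$ of order $l$ are bounded by $C_l2^{jl}$. Points at $\ell_\infty$ distance greater than $2^{1-j}$ involve disjoint sets of level-$j$ signs.

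Let $j_0$ be the least integer with $2^{j_0d}\ge C_0N$, for a large constant $C_0$. For $j\ge j_0$ and a small constant $\epsilon$, put

$$\kappa_j=\epsilon2^{-j\alpha},\quad\delta_j=\epsilon2^{-j\beta},\quad t_j=\kappa_j\delta_j,\quad S^j=\{a:t_{j+1}<|\theta_a|\le t_j\}.$$

Sums over $j$ run over the nonempty sets $S^j$. Write $r(S^j)=\sum_{a\in S^j}r_a$ and define

$$\xi_{ja}=t_j^{-1}\Big\{\theta_a1(a\in S^j)-\sum_{b\in S^j}r_b\theta_b\Big\},\qquad\theta^\circ_a=\theta_a1(|\theta_a|>t_{j_0}).$$

Since $|\xi_{ja}|\le1(a\in S^j)+r(S^j)$,

$$\sum_ar_a\xi_{ja}=0,\qquad\sum_j|\xi_{ja}|\le2,\qquad\sum_ar_a|\xi_{ja}|\le2r(S^j). \tag{10}$$

Let $X$ be uniform and $Y\in\{-1,1\}$. Under the two priors take

$$u_a=1+\sum_j\kappa_j\xi_{ja}U_j,\qquad\mu_a=\pm\Big\{\theta_a^\circ+\sum_j(t_j\xi_{ja}-\delta_jU_j)\Big\}.$$

Then $\mu_a-\mu_b=\pm(\theta_a-\theta_b)$. By (10), the propensities sum to one and $\|u_a-1\|_\alpha\le C\epsilon$.

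Also $\|\sum_j\delta_jU_j\|_\beta\le C\epsilon$. If $|S|\le K_0$, this holds because there are at most $K_0$ terms. If $\beta$ has fractional part $\gamma\in(0,1)$, the derivatives up to order $\lfloor\beta\rfloor$ form geometrically convergent series. The increments of the highest ones over a distance $x$ are at most $C\epsilon\sum_j2^{-j\gamma}\min(1,2^jx)\le C\epsilon x^\gamma$. For small $\epsilon$, conditions M1–M3 hold, with $|u_a-1|\le1/2$ and $|\mu_a|\le|\theta_a^\circ|+1/4$.

Given the signs, deleting $\theta^\circ$ from $\mu_a$ moves the law of the sample by at most $CN\sum_ar_a(\theta^\circ_a)^2$ in $H^2$. By convexity the same holds for the mixtures. When $|\theta_a|>t_{j_0}$ we have $N|\theta_a|^{1/s}\ge c$, so $N\theta_a^2\le C\phi(|\theta_a|)$. By the triangle inequality for $H$, we may assume $\theta^\circ=0$.

*Step 2: one cluster.* Condition on the covariates. Join two observations if their distance is at most $2^{1-j_0}$. The connected components are independent under both mixtures.

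Fix a component $F$. Let $q_\pm$ be the mixture densities of its treatments and outcomes, relative to the product measure under which $A$ has law $r$ and $Y$ is uniform. Then

$$q_\pm=E_\sigma\prod_{i\in F}u_{A_i}(X_i)\{1+Y_i\mu_{A_i}(X_i)\}\ge4^{-|F|}.$$

Let $\chi_{ij}=1$ if another observation lies within $2^{1-j}$ of $X_i$, and let $\chi_{ij}=0$ otherwise. We claim that

$$|q_+-q_-|\le C^{|F|}\sum_{i\in F}Z_i,\qquad Z_i=\sum_j\chi_{ij}t_j|\xi_{jA_i}|. \tag{11}$$

To prove this, put

$$V_i=\sum_j\chi_{ij}\kappa_j\xi_{jA_i}U_j(X_i),\qquad M_i=\sum_j\chi_{ij}\delta_jU_j(X_i),$$

$$\theta_i'=\sum_j\chi_{ij}t_j\xi_{jA_i},\qquad\theta_i''=\sum_j(1-\chi_{ij})t_j\xi_{jA_i}.$$

Each $U_j(X_i)$ with $\chi_{ij}=0$ is independent of all the other field values, with mean zero and variance one. Integrating out these values turns the $i$th factor of $q_\pm$ into

$$(1+V_i)(1\mp Y_iM_i)\pm Y_i\{\theta_i'(1+V_i)+\theta_i''V_i\}.$$

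Since $\chi_{ij}$ is nonincreasing in $j$, (10) gives $|\theta_i''|\le2t_j$ whenever $\chi_{ij}=1$. The expression in braces is therefore at most $CZ_i$ in absolute value. Dropping it from every factor changes $q_\pm$ by at most $C^{|F|}\sum_iZ_i$.

It remains to bound the change in $E_\sigma\prod_i(1+V_i)(1-Y_iM_i)$ when all the $\delta_j$ change sign. Change them one at a time. At level $j$, condition on the other levels and expand the product in the values of $U_j$. Terms with an odd number of $U_j$ factors have mean zero, by symmetry. A term affected by the sign change has an odd number of factors $\delta_j$. If its mean is nonzero, it must therefore also contain a factor $\chi_{ij}\kappa_j\xi_{jA_i}$. The change at level $j$ is thus at most $C^{|F|}t_j\sum_i\chi_{ij}|\xi_{jA_i}|$. Summing over $j$ proves (11).

By Cauchy–Schwarz and (10), $Z_i^2\le2\sum_j\chi_{ij}t_j^2|\xi_{jA_i}|$. Combining this with (11) and the lower bound on $q_\pm$, the component contributes at most

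$$C^{|F|}\sum_jr(S^j)t_j^2\sum_{i\in F}\chi_{ij} \tag{12}$$

to the conditional squared Hellinger distance. This constant does not depend on $C_0$.

*Step 3: counting clusters.* If $i\in F$ and $\chi_{ij}=1$, then $F$ has a spanning tree with an edge at $i$ of length at most $2^{1-j}$. There are $l^{l-2}$ trees on $l$ labelled vertices. For a given tree with one marked edge, the probability that the marked edge is this short and the others are present is at most $(4\cdot2^{-j})^d(4\cdot2^{-j_0})^{d(l-2)}$. Since $\binom Nll^l\le(eN)^l$,

$$E\sum_FC^{|F|}\sum_{i\in F}\chi_{ij}\le N^22^{-jd}\sum_{l\ge2}(C')^l(N2^{-j_0d})^{l-2}\le C''N^22^{-jd}$$

for large $C_0$. The covariates have the same law under both mixtures, so (12) gives

$$H^2(Q_+,Q_-)\le CN^2\sum_jr(S^j)t_j^22^{-jd}\le CN^2\sum_{a:\,|\theta_a|\le t_{j_0}}r_a|\theta_a|^p.$$

For these $a$ we have $N|\theta_a|^{1/s}\le1$, so $N^2|\theta_a|^p=\phi(|\theta_a|)$. □

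### Proof of Corollary 3.2

By (2) and connectedness, $\omega$ is a norm on zero-sum vectors, so $\omega_{ab}$ is a metric. We use the following theorem of Fakcharoenphol et al. (2004), with auxiliary vertices removed by Gupta (2001). For any metric on $K\ge2$ points, there is a distribution over trees on those points, with edge lengths given by the metric, under which every expected tree distance is at most $C\log K$ times the original distance.

For each tree, estimate the contrast along each edge by Theorem 3.1(ii). Add these estimates along paths from a root to obtain a vector. Let $\hat\tau$ be the average of these vectors under the distribution over trees. By Minkowski's inequality, the root mean squared error of $\hat\tau_a-\hat\tau_b$ is at most $C$ times the expected tree distance from $a$ to $b$. □

### Proof of Corollary 4.1

Write $\nabla_e$ for the absolute difference of $v$ across the lattice edge $e$. Then $\inf_h\mathcal E(v,h)\asymp\sum_e\min(N\nabla_e^2,N^2\nabla_e^p)$. Take $a=(1,\dots,1)$.

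For the lower bound, let $q\in\{2,p\}$ and take $v_x$ proportional to $\sum_{1\le j<\|x\|_\infty}j^{-(D-1)/(q-1)}$. There are $Dj^{D-1}$ edges between the shells $\|x\|_\infty=j$ and $\|x\|_\infty=j+1$. Hence

$$|v_a-v_b|\asymp\Gamma_q(M)\Big(\sum_e\nabla_e^q\Big)^{1/q}.$$

Scaling $v$ gives each of the two terms as a lower bound on $\omega_{ab}$.

For the upper bound, let $j(e)$ be the largest coordinate of an endpoint of $e$, and let $\bar v$ be the average of $v$. We have

$$|v_a-\bar v|\le C\sum_ej(e)^{1-D}\nabla_e. \tag{13}$$

For $D=1$ this is immediate. For $D\ge2$, consider the cubes $\{1,\dots,M_i\}^D$ with $M_i=\min(2^i,M)$, for $0\le i\le\lceil\log_2M\rceil$. Join two points of cube $i$ by changing one coordinate at a time. Each edge is used by at most $CM_i^{D+1}$ pairs. The averages of $v$ over cubes $i-1$ and $i$ thus differ by at most $CM_i^{1-D}\sum\nabla_e$, with the sum over the edges of cube $i$. Summing over $i$ gives (13).

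If $\mathcal E(v,h)\le1$, the edges split into two sets, with $N\sum\nabla_e^2\le C$ on one and $N^2\sum\nabla_e^p\le C$ on the other. There are $O(j^{D-1})$ edges with $j(e)=j$. Hölder's inequality on each set bounds (13) by $C\{N^{-1/2}\Gamma_2(M)+N^{-2/p}\Gamma_p(M)\}$. The same holds at $b$.

Finally, all $|S_e|=2$ and N1 holds for a suitable $L_0$. So does N2 when $M^D\le N^{4s}$. Theorem 3.1 completes the proof. □

### Proof of Theorem 5.1

Here $\mathfrak r_{ab}\asymp\omega_{(|a-b|)}$. Put $\sigma_0=\max(N^{-1/2},N^{-2/p})$. Direct calculation gives

$$j(N\sigma_0)^{-2s}=j(jN^2)^{-1/p}\,\{j/N^{(2s-1)_+}\}^{1/p}. \tag{14}$$

*Lower bound.* We use a change-of-expectation argument, as in Derumigny and Schmidt-Hieber (2023). Suppose a separable estimator has worst-case error at most $\Lambda\omega_{(|a-b|)}$ for all pairs. Theorem 3.1(i) gives $\Lambda\ge c$, so we may assume $\Lambda\ge1$ and $\Lambda_*>1$. Each $T_e=\hat\tau_{e+1}-\hat\tau_e$ has worst-case error at most $\sigma=2\Lambda\sigma_0$.

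For a small constant $\epsilon$, put $x=\epsilon(N\sigma)^{-2s}\le\epsilon\min(\sigma,1)$. Apply Lemma A.2 with $\theta=(0,x)$. By Cauchy–Schwarz,

$$|Q_+T_e-Q_-T_e|\le H(Q_+,Q_-)\,(2Q_+T_e^2+2Q_-T_e^2)^{1/2}\le CNx^{1+1/(2s)}\sigma\le x.$$

The true differences under the two priors are $x$ and $-x$. So the bias of $T_e$ under $Q_-$ exceeds its bias under $Q_+$ by at least $x$.

On a chain, the effect differences in the strata can be chosen freely. Under one of the two product priors, $\hat\tau_K-\hat\tau_1$ therefore has absolute bias at least $(K-1)x/2$. This gives

$$\Lambda^{1+2s}\,\omega_{(K-1)}\ge c\,(K-1)(N\sigma_0)^{-2s}.$$

Since $\Lambda_*>1$, the second term in (4) dominates at $j=K-1$, up to a constant. By (14), $\Lambda\ge c\Lambda_*$.

*Upper bound.* The condition $K\le N^{4s}$ gives $\Lambda_*\le N^{(2/p)^2}$ if $s\le1/2$, and $\Lambda_*\le N^{1/p}$ if $s>1/2$. In both cases $\Lambda_*\sigma_0\le1$.

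Use Lemma A.1 in every stratum with $k_a=\min\{(N\Lambda_*\sigma_0)^2,N^2/2\}$, and add the estimated differences along the chain. The resulting estimator is separable. Its error at distance $j$ is at most

$$C\{j^{1/2}\Lambda_*\sigma_0+j(N\Lambda_*\sigma_0)^{-2s}\}.$$

This is at most $C\Lambda_*\omega_{(j)}$, by (14) and the inequality $j^{1/2}\sigma_0\le\omega_{(j)}$. □

### Proof of Proposition 5.2

For bounded $K$ the claim follows from Theorem 3.1(i), so let $K$ be large. Let $j$ be the least integer with $k:=2^{jd}\ge C_0(KN^4)^{1/(2+2s)}$. Then $k\ge C_0N^2$. Put $t=\epsilon^2k^{-s}$, where $\epsilon$ is small and $C_0$ is large.

Independently in each stratum, draw a field $U=U_j$ as in Lemma A.2, and draw one of two equally likely pairs $(\kappa,\delta)$:

$$\kappa=\epsilon,\quad\kappa\delta=-(1-4\epsilon^2)t,\qquad\text{or}\qquad\kappa=2\epsilon,\quad\kappa\delta=(1-\epsilon^2)t.$$

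Then $E\{\kappa\delta(1-\kappa^2)\}=0$, while $E(2\kappa\delta)=3\epsilon^2t$. Code the two treatments by $\xi=\mp1$. Take $X$ uniform, $Y\in\{-1,1\}$, $u=1+\kappa\xi U$ and $\mu=\pm\delta(\kappa\xi-U)$, with the sign of $\mu$ distinguishing the two priors. These laws satisfy M1–M3 because $\alpha=0$ and $|\delta|\le\epsilon2^{-j\beta}$. The effect difference in the stratum is $\pm2\kappa\delta$.

Given $X$, the density of one observation is

$$1+\kappa\xi U\pm Y\delta\{\kappa\xi(1-U^2)-(1-\kappa^2)U\}.$$

Let $Z$ be the number of observations in the stratum that have a neighbour within $2^{1-j}$. The factors of all other observations average to one over the signs. If $Z=2$, the part of the averaged density that is odd in $\delta$ is

$$\mp\kappa\delta(1-\kappa^2)(Y_1\xi_2+Y_2\xi_1)\,E\{U(X_1)U(X_2)\},$$

where 1 and 2 label the close pair. This averages to zero over $(\kappa,\delta)$. So the two conditional mixtures agree when $Z\le2$. In general their densities are at least $4^{-Z}$ and differ by at most $C^Zt$. Hence, for one stratum,

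$$H^2\le t^2E\{C^Z1(Z\ge3)\}.$$

Put $b_l=\binom Nll^{l-2}C^l(4^d/k)^{l-1}$ and $b=\sum_{l\ge2}b_l$. For large $C_0$ we have $b\le C'N^2/k\le1$. The event $Z\ge3$ requires a component of size at least three, or at least two components of size at least two. Summing over families of disjoint connected sets gives

$$E\{C^Z1(Z\ge3)\}\le\sum_{l\ge3}b_l+(e^b-1-b)\le C'N^4/k^2.$$

For the whole chain, therefore, $H^2\le CKN^4k^{-2-2s}\le1/16$ when $C_0$ is large.

Under the two priors, $\tau_K-\tau_1$ is a sum of $K-1$ independent terms with mean $\pm3\epsilon^2t$ and absolute value at most $2t$. For large $K$, Chebyshev's inequality shows that it lies beyond $\pm\epsilon^2Kt$, on the respective side, with probability at least $7/8$. The two mixtures are within total variation distance $1/4$. Considering the sign of an estimator shows that it errs by at least $\epsilon^2Kt$ with probability at least $1/4$ under one of the priors. Thus

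$$\mathfrak r_{1K}\ge cKN^{-2s}(K/N^{4s})^{-s/(2+2s)}.$$

By (4), $\omega_{1K}\asymp KN^{-2s}(K/N^{4s})^{-s/(1+2s)}$ when $K\ge N^{4s}$. Dividing the two expressions proves the claim. □
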